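\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\F{\mathcal{F}}
\def\U{\mathcal{U}}
\def\K{\mathcal{K}}
\def\D{\mathcal{D}}
\def\m{\mathfrak{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Op}{Op}

\title{\bfseries\sffamily Identifying Stochastic Dynamics with Two Autocorrelation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
We prove that two autocorrelation functions of a generic scalar observable determine a hidden equilibrium diffusion. Take any smooth reversible elliptic diffusion on a closed manifold, and a Baire-generic observable $h$ of class $C^k$, $2\le k<\infty$. Suppose that a second such diffusion, of any dimension and with any $L^4$ read-out, reproduces the autocorrelation functions of $h$ and $h^2$. Then it projects smoothly onto the first, and its read-out is the pullback of $\pm h$. Up to sign, the two observed processes therefore have the same law. Temporally coarse-grained lags suffice, and so do the lags in an arbitrarily short window. For reversible diffusion models, this answers a uniqueness question raised by the loss function of the statistics-informed neural network. We also show that one autocorrelation function is not enough and that genericity cannot be dropped.

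\section{Introduction}
\label{sec:intro}

Reduced models of a stochastic system are often fitted to a few statistics of an observed coordinate $Y_t$. The statistics-informed neural network (SINN) of Zhu, Tang and Kim \cite{sinn} is a clear example. For non-Gaussian targets, its loss contains only the equilibrium density and the autocorrelation functions (ACFs) of $Y_t$ and $Y_t^2$. The fitted models nevertheless predict transition rates well. The authors point out that these statistics carry no guarantee of singling out the process. This leaves a basic question about the method: when do the ACFs of $Y_t$ and $Y_t^2$ determine the dynamics behind them?

Earlier identifiability results follow two approaches. In the `state' approach, the data resolve the state of the system. A fully observed reversible diffusion can be recovered from its transition operator at one lag \cite{hst,ghr,nickl}. For a partially observed deterministic system, Takens' theorem \cite{takens} recovers the state from sufficiently many delayed values of a generic observable. The joint law of these values then determines the system up to conjugacy \cite{botvinick}. The number of delays grows with the hidden dimension. A stochastic version of delay embedding is proposed in \cite{garcia}.

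In the `spectral' approach, the data are attached to the eigenvalues of the generator. Eigenvalues alone do not always determine a manifold \cite{sunada}. Positive results use in addition all triple products of eigenfunctions \cite{schildkraut}, the pointwise Weyl counting function \cite{wwx}, or the values of a solution on an open set \cite{fk,lassaswu}. Related reconstruction problems are studied in \cite{tzou,assaad}.

Two ACFs appear to carry far less information. They are two functions of time, and they contain no phases and no spatial labels. For Brownian motion on the sphere $S^2$, they give two numbers for each degree $n$, while the observable has $2n+1$ coefficients of that degree. Even so, we prove that for a generic observable they determine the hidden state space, the drift, the diffusion tensor and the observable itself. The result has three main features: (I) only two scalar two-time statistics are used, whatever the hidden dimension; (II) it holds for \emph{every} smooth reversible elliptic diffusion on a closed manifold, with no condition on its spectrum or its symmetries; (III) uniqueness holds against \emph{every} competing diffusion of this kind, including over-parameterized ones with discontinuous read-outs. To our knowledge, no earlier theorem identifies a hidden nonlinear diffusion nonparametrically from finitely many ACFs.

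The proof uses the fact that a generic function contains a faint copy of each member of a countable family of waves. Placing countably many experiments in one function is an idea from single-measurement inverse problems, notably the work of Helin, Lassas and Oksanen \cite{hlo}. There the source is known, while here both the function and the manifold are unknown. We also use the simplest sum rule of the geometric bootstrap \cite{bonifacio}, semiclassical defect measures \cite{zworski}, and the passage from a positive operator to a map of manifolds, as in \cite{arendt}.

Section \ref{sec:main} states the main theorem, and Section \ref{sec:rich} describes the observables to which it applies. Two counterexamples in Section \ref{sec:tests} test its hypotheses. Section \ref{sec:app} gives consequences for coarse-grained modeling and transition dynamics, and Section \ref{sec:conclusion} concludes. The main proof is in Appendix \ref{app}.

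\section{Two ACFs as a Fingerprint of Stochastic Dynamics}
\label{sec:main}

Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge1$. Let $\mu$ be a probability measure with a smooth positive density $\rho$. We write $X_t$ for the stationary diffusion with generator
\[
 L=\Delta_g+\nabla\log\rho\cdot\nabla .
\]
Every smooth elliptic diffusion on $M$ that satisfies detailed balance has this form. An example is overdamped Langevin dynamics in a periodic box, with any smooth potential and any smooth positive definite mobility.

A \emph{system} is a quadruple $(M,g,\mu,h)$, where $h\in L^4(\mu)$ is real. Its output is $Y_t=h(X_t)$, and its two ACFs are
\[
 C_1(t)=\mathrm E[Y_0Y_t]=\langle h,e^{tL}h\rangle,\qquad
 C_2(t)=\mathrm E[Y_0^2Y_t^2]=\langle h^2,e^{tL}h^2\rangle .
\]
Given the equilibrium distribution of $Y_0$, these are equivalent to the centered and normalized ACFs used in \cite{sinn}. A \emph{lag set} is any infinite subset of $(0,\infty)$ that is bounded away from $0$.

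\begin{theorem}\label{thm:main}
(Identification from two ACFs). Fix $(M,g,\mu)$ and an integer $k\ge2$. There is a residual set of $h\in C^k(M)$ with the following property. Let $(M',g',\mu',h')$ be any system whose two ACFs agree with those of $(M,g,\mu,h)$ on a lag set. Then there is a smooth surjective Riemannian submersion $\Phi:M'\to M$ such that
\begin{equation}\label{eq:factor}
 \Phi_*\mu'=\mu,\qquad L'(f\circ\Phi)=(Lf)\circ\Phi\quad\text{for all }f\in C^\infty(M),
\end{equation}
and either $h'=h\circ\Phi$ almost everywhere or $h'=-h\circ\Phi$ almost everywhere. In particular, the process $\Phi(X'_t)$ has the law of $X_t$, and $Y'$ has the law of $Y$ or of $-Y$.
\end{theorem}

Three comments explain the statement.
\begin{enumerate}
\item The remaining ambiguity is unavoidable. Any $\Phi$ satisfying \eqref{eq:factor} gives a system with the same ACFs. For instance, one can add independent unobserved coordinates. If $\mathrm E Y_0\neq0$, the mean fixes the sign.
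\item The lag set can be $\{\Delta t,2\Delta t,\dots\}$ with $\Delta t$ arbitrarily large. It can also be an arbitrarily short interval.
\item Genericity is meant in the sense of Baire, as in Takens' theorem. It concerns only $h$, and the residual set does not depend on the competing system.
\end{enumerate}

\paragraph{Spectral form of the data.}
Put $A=\sqrt{-L}$, and call its eigenvalues \emph{frequencies}. Let $\Pi_I$ be the spectral projection of $A$ on a set $I$, and write $\Pi_\lambda=\Pi_{\{\lambda\}}$. Primes refer to the competing system. We have
\[
 C_1(t)-C_1'(t)=\sum_\lambda e^{-\lambda^2t}\big(\|\Pi_\lambda h\|^2-\|\Pi'_\lambda h'\|^2\big),
\]
where $\lambda$ runs over a discrete set. This function is analytic for $t>0$. If some coefficient is nonzero, the first such term dominates for large $t$, so the function cannot vanish on a lag set. The same applies to $C_2$. The hypothesis of Theorem \ref{thm:main} is therefore equivalent to
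\begin{equation}\label{eq:H}
 \|\beta(A)h\|=\|\beta(A')h'\|,\qquad \|\beta(A)h^2\|=\|\beta(A')h'^2\|
 \qquad\text{for all bounded Borel }\beta .
\end{equation}

\section{Rich Observables}
\label{sec:rich}

\subsection{Probes}

A \emph{probe} is a pair $(a,\psi)$ of real functions, where $a\in C^\infty(M)$, and $\psi$ is smooth with $|\nabla\psi|=1$ near $\supp a$. For large $N$, the function $a\cos N\psi$ is a wave whose frequencies are concentrated near $N$.

A \emph{ray chart} is a coordinate box $U$, with coordinates $(s,y)\in\R\times\R^{d-1}$ that extend past its closure, in which $\partial_s=\nabla s$ is a unit vector. Fermi coordinates around a small hypersurface give such a chart at any point and in any direction. By compactness of the unit sphere bundle, we can fix a countable family $\U$ of ray charts whose directions $\nabla s(x)$ are dense in the unit sphere at every $x\in M$.

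Let $\K=\{V\otimes V: V\text{ is an }L^4\text{ vector field}\}$. This is a closed cone in the space of $L^2$ symmetric tensor fields. We fix a countable family $\F$ of probes with three properties.
\begin{enumerate}
\item[(F1)] The fields $a^2\nabla\psi\otimes\nabla\psi$, $(a,\psi)\in\F$, are dense in $\K$.
\item[(F2)] For each $U\in\U$, we have $(a,s)\in\F$ for a dense set of $a\in C_c^\infty(U)$.
\item[(F3)] If $(a,\psi)\in\F$ and $n$ is a positive integer, then $(\sqrt2\,a\cos n\psi,\psi)\in\F$.
\end{enumerate}
To obtain (F1), approximate $V$ by a continuous field and cut $M$, up to a null set, into small disjoint open pieces. On each piece, approximate the field in $L^4$ by a cutoff multiple of $\nabla s$ for a suitable ray chart. Separability then gives a countable family. Properties (F2) and (F3) require only countably many further probes.

\subsection{Genericity}

We write $O(N^{-\infty})$ for a quantity that is $O(N^{-n})$ for every $n$.

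\begin{defn}\label{def:rich}
A continuous function $h$ is \emph{rich} if the following holds for every $(a,\psi)\in\F$ and for each of the two profiles
\[
 P(\theta)=\sqrt2\cos\theta,\qquad P(\theta)=\cos\theta+\sin5\theta .
\]
Along some sequence of integers $N\to\infty$,
\begin{equation}\label{eq:rich}
 \|h-h_N-\epsilon_N\,aP(N\psi)\|_\infty=O(N^{-\infty}).
\end{equation}
Here $h_N$ has frequencies at most $K_N=N^{o(1)}$, and $N^{-C}\le|\epsilon_N|\le N^{-1}$ for some constant $C$.
\end{defn}

\begin{proposition}\label{prop:generic}
(Abundance of rich observables). For every integer $k\ge2$, the rich functions having $0$ as a regular value form a residual subset of $C^k(M)$. If $w$ is rich, $f\in C^\infty(M)$ and $\eta\ne0$, then $f+\eta w$ is rich.
\end{proposition}

\begin{proof}
Fix a probe, a profile and an integer $j$. Consider the set of $h\in C^k$ satisfying
\[
 \|h-h_0-N^{-k-1}aP(N\psi)\|_\infty<N^{-j}
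\]
for some $K\ge2$, some integer $N\ge K^j$ and some $h_0$ with frequencies at most $K$. This set is open. It is dense because finite sums of eigenfunctions are dense in $C^k$ and $N^{-k-1}aP(N\psi)\to0$ in $C^k$. Every function in the intersection of these countably many sets is rich. Having $0$ as a regular value is an open condition, and it is dense by Sard's theorem.

For the last assertion, $\|f-\Pi_{[0,N^\delta]}f\|_\infty=O(N^{-\infty})$ for every $\delta>0$. This remains true if $\delta=\delta_N$ tends to $0$ slowly enough, so $f$ can be absorbed into $h_N$.
\end{proof}

Theorem \ref{thm:rich} in Appendix \ref{app} shows that every rich $h\in C^2$ with regular value $0$ has the property stated in Theorem \ref{thm:main}. With Proposition \ref{prop:generic}, this proves Theorem \ref{thm:main}. It also shows that one perturbation serves all smooth observables. Fix a rich $w\in C^k$. For every smooth $f$ with regular value $0$, the observable $f+\eta w$ identifies the dynamics for all small $\eta\ne0$.

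The mechanism is as follows. The ACF of $h$ forces $h'$ to contain a partner for each wave in $h$. The ACF of $h^2$ records how these waves beat against themselves and against each other. It forces each partner to be locally a single plane wave, and it forces two partners to overlap exactly as the original waves do. The overlaps define a measure-preserving map $\Phi:M'\to M$. The widths of the spectral lines then show that $\Phi$ carries the rays of the partner waves to the original rays at unit speed. A variational argument turns this into \eqref{eq:factor}.

\section{Test Cases}
\label{sec:tests}

\subsection{A Single ACF}

\begin{proposition}\label{prop:one}
(One ACF is not enough). Fix $(M,g,\mu)$ and a frequency $\lambda>0$. For $h$ in an open dense subset of $C^k(M)$, the observable $h'=h-2\Pi_\lambda h$ has the same mean and the same $C_1$ as $h$, but a different fourth moment.
\end{proposition}

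\begin{proof}
Only the last claim needs proof. With $\varphi=\Pi_\lambda h$ and $f=h-\varphi$,
\[
 \int(h^4-h'^4)\,\d\mu=8\int(f^3\varphi+f\varphi^3)\,\d\mu .
\]
This is a continuous polynomial in $h$, so it suffices to show that it is not identically zero. Fix an eigenfunction $\varphi\ne0$ of frequency $\lambda$. Choose a smooth $f_0\neq0$ supported in $\{\varphi>0\}$ with $\Pi_\lambda f_0=0$, which imposes finitely many linear conditions. For $f=1+tf_0$, the coefficient of $t^2$ is $24\int f_0^2\varphi\,\d\mu>0$.
\end{proof}

\subsection{Non-Generic Observables}

Without genericity, even the ACFs of all powers of $Y_t$ can fail to determine the process. The example uses a pair of homometric sets, which go back to Patterson \cite{patterson}.

\begin{proposition}\label{prop:homometric}
(Genericity is needed). There are two smooth nonnegative observables of Brownian motion on the circle whose outputs have the same two-time laws at every lag, but different three-time laws.
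\end{proposition}

\begin{proof}
Let $L=\partial_\theta^2$ on $\R/2\pi\mathbb Z$. Take a smooth, even, nonzero function $b\ge0$ supported in $|\theta|<\pi/8$. For $E=\{0,1,3,4\}$ and $E=\{0,1,2,5\}$, put
\[
 h_E(\theta)=\sum_{j\in E}b(\theta-\pi j/4),\qquad S_E(n)=\sum_{j\in E}e^{-i\pi nj/4}.
\]
The two sets have the same differences modulo $8$, counted with multiplicity. Hence $|S_E(n)|$ does not depend on $E$. For bounded Borel $f$, the $n$-th Fourier coefficient of $f(h_E)-f(0)$ is $S_E(n)$ times that of $f(b)-f(0)$. So $\langle f(h_E),e^{tL}f(h_E)\rangle$ does not depend on $E$, and the two-time laws agree by polarization.

In $\mathrm E[Y_{-t}Y_0Y_{t'}]$, the coefficient of $e^{-t-t'}$ is
\[
 2|\hat h_E(1)|^2\,\hat h_E(0)+2\,\hat b(1)^2\,\hat b(2)\,\mathrm{Re}\big(S_E(1)^2\,\overline{S_E(2)}\big).
\]
Here $\hat b(1),\hat b(2)>0$. The real part is $-4$ for the first set and $4$ for the second.
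\end{proof}

\section{Applications}
\label{sec:app}

In this section $h\in C^2(M)$ is rich and has $0$ as a regular value.

\subsection{Coarse-Grained Modeling}

\begin{proposition}\label{prop:minimal}
(The minimal model). Any system with the same two ACFs has dimension $d'\ge d$. If $d'=d$, then $\Phi$ is a finite Riemannian covering. If $h'\in C^2(M')$ is also rich and has $0$ as a regular value, then $\Phi$ is an isometry.
\end{proposition}

\begin{proof}
The first two claims hold for any Riemannian submersion between closed connected manifolds. In the last case there are such submersions in both directions. The dimensions and the Riemannian volumes are then equal, so the covering has one sheet.
\end{proof}

Thus no reversible diffusion model with fewer variables matches both ACFs exactly. The case $M'=M$ is a phase retrieval statement. For example, a generic $C^k$ function on a round sphere is determined, up to sign and an orthogonal transformation, by its angular power spectrum and that of its square.

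\subsection{Transition Dynamics}

In \cite{sinn}, transition rates are obtained from the slope of the function
\[
 C_{A,B}(t)=\mathrm{Pr}[Y_0\le y<Y_t],
\]
where the level $y$ separates two states $A$ and $B$. This function is not part of the loss. The next result shows that, within a compact class of models, it is learned anyway.

\begin{proposition}\label{prop:training}
(Consistency of training). Assume $\mathrm EY_0\ne0$. Let $(M',g_n,\mu_n,h_n)$ be systems with outputs $Y^n$. Suppose that the metrics and densities stay in a $C^\infty$-compact set of metrics and positive densities, and that the $h_n$ stay in a compact subset of $C(M')$. Suppose also that the mean of $Y^n$, and its two ACFs at each point of a lag set, converge to those of $Y$. Then $Y^n\to Y$ in law in $C([0,\infty))$. If $\mu(h=y)=0$, then
\[
 \sup_{t\ge0}\big|C^n_{A,B}(t)-C_{A,B}(t)\big|\longrightarrow0 .
\]
\end{proposition}

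\begin{proof}
Every subsequence has a further subsequence along which the coefficients and the read-outs converge. The outputs then converge in law to the output of the limiting system \cite[Chapter 11]{sv}. That system has the correct mean and ACFs. By Theorem \ref{thm:rich}, its output has the law of $Y$. This proves the first claim.

If $t_n\to t<\infty$, then $(Y_0^n,Y^n_{t_n})\to(Y_0,Y_t)$ in law. Hence $C^n_{A,B}\to C_{A,B}$ uniformly on bounded intervals. The metrics and densities are uniformly comparable, so all the spectral gaps, including that of $L$, exceed some $\gamma>0$. Therefore $C^n_{A,B}(t)$ is within $e^{-\gamma t}$ of $\mathrm{Pr}[Y_0^n\le y]\,\mathrm{Pr}[Y_0^n>y]$, and likewise for $Y$. This controls large $t$.
\end{proof}

\subsection{Further Assessment}

\paragraph{Model class.}
Both the target and the model must be reversible elliptic diffusions on closed manifolds. This includes reversible neural SDEs on a torus with smooth activations. It does not include the unconstrained LSTM generator or the underdamped Langevin examples of \cite{sinn}.

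\paragraph{Regularity.}
A rich observable can have any finite number of derivatives, but it is never $C^\infty$. We do not know whether Theorem \ref{thm:main} holds for $k=\infty$, or with a measure-theoretic notion of genericity.

\paragraph{Stability.}
The proof reads very small high-frequency features from exact data. Proposition \ref{prop:training} gives convergence without a rate, and we make no claim about sample complexity.

\section{Conclusion}
\label{sec:conclusion}

For every reversible elliptic diffusion on a closed manifold, the ACFs of a generic observable and of its square determine the hidden dynamics, up to redundant variables and a sign. One ACF does not. Within this model class, exact agreement in the statistics used by SINN implies agreement of the whole path law, even when the lags are coarse or confined to a short window. Extensions to underdamped dynamics and quantitative stability bounds remain open.

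\appendix
\numberwithin{equation}{section}

\section{Identification Theorem for Rich Observables}
\label{app}

\begin{theorem}\label{thm:rich}
Let $h$ be rich, and let $(M',g',\mu',h')$ be a system satisfying \eqref{eq:H}. Then there is a smooth surjective Riemannian submersion $\Phi:M'\to M$ satisfying \eqref{eq:factor} and $h'^2=(h\circ\Phi)^2$. The process $\Phi(X_t')$ has the law of $X_t$. If $h\in C^2$ and $0$ is a regular value of $h$, then $h'=\pm h\circ\Phi$ with a constant sign.
\end{theorem}

\subsection{Notation and Standard Estimates}

An unmarked norm is an $L^2$ norm, with the Hilbert--Schmidt norm on tensors. Constants may depend on the two systems and on fixed probes, but not on the frequency parameters $N$ and $R$. A sequence is \emph{negligible} if its $L^2$ norm is $O(N^{-\infty})$. It is \emph{negligible outside} $I$ if its projection on the complement of $I$ is negligible. By interpolation, a negligible sequence whose Sobolev norms each grow polynomially is also $O(N^{-\infty})$ in every $C^m$. We use the windows
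\[
 I_j^\delta=\{\lambda\ge0:|\lambda-jN|\le N^\delta\},\qquad I_j=I_j^{1/2},\qquad 0<\delta\le\tfrac12 .
\]

The next three formulas hold on both manifolds, with $d'$ in place of $d$ on $M'$. Elliptic regularity, Sobolev embedding and duality give, for $K\ge1$,
\begin{equation}\label{eq:bern}
 \|\Pi_{[0,K]}f\|_{C^m}\le C_mK^{m+d}\|f\|,\qquad \|\Pi_{[0,K]}f\|_\infty\le CK^{2d}\|f\|_1 .
\end{equation}
Define $Z_N=(A^2-N^2)/(2N)$. Then $|Z_N|\ge|A-N|/2$, and
\begin{equation}\label{eq:product}
 Z_N(fv)=fZ_Nv-N^{-1}\nabla f\cdot\nabla v-(2N)^{-1}(Lf)v .
\end{equation}
If $f$ is smooth, $v$ has frequencies at most $2N$, and $n\in\R$, then
\begin{equation}\label{eq:comm}
 \|(Z_N-n)^m(fv)\|\le C_m\|f\|_{C^{2m}}\sum_{i\le m}\|(Z_N-n)^iv\| ,
\end{equation}
with $C_m$ independent of $n$. Indeed, $(Z_N-n)^mf=\sum_j\binom mj\mathrm{ad}_{Z_N}^j(f)\,(Z_N-n)^{m-j}$. The iterated commutator $\mathrm{ad}^j_{Z_N}(f)$ is $N^{-j}$ times a differential operator of order $j$ with coefficients bounded by $C\|f\|_{C^{2j}}$. It is therefore bounded by $C\|f\|_{C^{2j}}$ on functions with frequencies at most $2N$.

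On $M$, let $|\nabla\psi|=1$ near $\supp b$, and put $\D b=\nabla\psi\cdot\nabla b+\frac12(L\psi)b$. A direct computation gives
\begin{equation}\label{eq:wkb}
 Z_N(be^{iN\psi})=e^{iN\psi}\big(-i\D b-(2N)^{-1}Lb\big).
\end{equation}
Iterating this has two consequences. First, suppose every $C^m$ norm of $b$ is at most $N^{o(1)}$. Then $be^{\pm ijN\psi}$ is negligible outside $I_j^\delta$, for each fixed integer $j\ge0$ and each $\delta$. Second, for a fixed real function $b$ and a fixed $n\in\R$,
\begin{equation}\label{eq:wkblimit}
 \lim_{R\to\infty}\big\|(Z_R-n)^m\big(\sqrt2\,b\cos((R+n)\psi)\big)\big\|=\|\D^mb\| .
\end{equation}

\subsection{The Partner of a Single Wave}

Fix $\tau=(a,\psi)\in\F$. Let $N$ run through the sequence in Definition \ref{def:rich} for the profile $\sqrt2\cos\theta$. Write
\[
 h=\ell_N+\epsilon_Nu_N+r_N,\qquad \ell_N=\Pi_{[0,K_N]}h,\qquad u_N=\epsilon_N^{-1}\Pi_{I_1}h .
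\]
Decompose $h'=\ell'_N+\epsilon_Nu'_N+r'_N$ with the same spectral windows. We often omit the index $N$.

By \eqref{eq:rich} and \eqref{eq:wkb}, $\|r\|_\infty=O(N^{-\infty})$, and $u=\sqrt2\,a\cos N\psi+O(N^{-\infty})$ in every $C^m$. By \eqref{eq:H}, \eqref{eq:bern} and \eqref{eq:wkblimit},
\begin{equation}\label{eq:basic}
 \|r'\|=O(N^{-\infty}),\qquad\|\ell'\|_{C^m}\le N^{o(1)},\qquad \|(Z'_N)^mu'\|=\|Z_N^mu\|\to\|\D^ma\| .
\end{equation}
All statements below about primed objects also hold for unprimed ones, since the competing system may be the original one.

\begin{lemma}\label{lem:single}
Put $f_j=\Pi'_{I_j}(u'^2)$ for $j=0,1,2$.
\begin{enumerate}
\item[(a)] $\|r'\|_4=O(N^{-\infty})$.
\item[(b)] $u'^2-f_0-f_1-f_2$ is negligible, and $\|f_2\|^2\to\frac12\|a^2\|^2$.
\item[(c)] $\|u'\|_{C^m}\le N^{m+o(1)}$ for each $m\ge0$.
\item[(d)] $\|f_0\|^2+\frac14\|f_1\|^2\to\|a^2\|^2$.
\item[(e)] $u'^2+N^{-2}|\nabla u'|^2=2f_0+\frac32f_1+o(1)$ in $L^2$.
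\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w'=\ell'+\epsilon u'$. By \eqref{eq:bern}, $\|w'^2\|_{H^m}\le C_mN^{m+2d'}$. So the part of $w'^2$ above frequency $N^2$ is negligible. The same argument on $M$ shows that the part of $h^2$ above $N^2$ is negligible. By \eqref{eq:H}, so is that of $h'^2$.

Next, $\|h'^2-w'^2\|_1\le\|r'\|\,\|h'+w'\|=O(N^{-\infty})$. By \eqref{eq:bern}, the part of $h'^2-w'^2$ below $N^2$ is negligible as well. Hence
\begin{equation}\label{eq:square}
 h'^2=\ell'^2+2\epsilon\ell'u'+\epsilon^2u'^2+O(N^{-\infty})\quad\text{in }L^2 .
\end{equation}
Since $\|w'\|_\infty$ grows at most polynomially, $r'^2=(h'^2-w'^2)-2w'r'$ is negligible.

(b) Fix $\delta$. By \eqref{eq:basic} and \eqref{eq:comm}, $\ell'^2$ is negligible outside $I_0^\delta$, and $\ell'u'$ is negligible outside $I_1^\delta$. On $M$ we have $u^2=a^2+a^2\cos2N\psi+O(N^{-\infty})$. Thus $h^2$ is negligible outside $I_0^\delta\cup I_1^\delta\cup I_2^\delta$, and
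\[
 \|\Pi_{I_2}h^2\|=\epsilon^2\|a^2\cos2N\psi\|+O(N^{-\infty}).
\]
Transfer both facts to $h'^2$ by \eqref{eq:H}, insert \eqref{eq:square}, and divide by $\epsilon^2\ge N^{-2C}$. This proves (b). It also shows that $u'^2$ is negligible outside $I_0^\delta\cup I_1^\delta\cup I_2^\delta$ for every $\delta$.

(c) Let $t=N^{-2+2\delta}$. The operator $e^{tL'}$ damps frequencies above $N/2$ by a factor of at most $e^{-N^{2\delta}/4}$. The last observation and \eqref{eq:bern} therefore give
\begin{equation}\label{eq:heat}
 \|e^{tL'}u'^2\|_\infty\le\|\Pi'_{I_0^\delta}u'^2\|_\infty+o(1)\le CN^{2d'\delta}.
\end{equation}
Let $Q=\|u'\|_\infty=|u'(x_0)|$, and suppose $Q\ge1$. For $m>d'/\delta$ and large $N$, interpolation gives
\[
 \|u'\|_{C^1}\le CQ^{1-1/m}\|u'\|_{C^m}^{1/m}\le CQN^{1+d'/m}\le\tfrac12QN^{1+\delta}.
\]
So $|u'|\ge Q/2$ on the ball of radius $N^{-1-\delta}$ around $x_0$. On a closed manifold the heat kernel is at least $ct^{-d'/2}$ at distances up to $\sqrt t\le1$ \cite[Chapter 5]{saloff}. Hence $e^{tL'}u'^2(x_0)\ge cQ^2N^{-2d'\delta}$. With \eqref{eq:heat}, this yields $Q^2\le CN^{4d'\delta}$. As $\delta$ is arbitrary, (c) holds for $m=0$. The other cases follow by interpolation with \eqref{eq:bern} at arbitrarily high order.

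(d) Integration by parts, (c) and \eqref{eq:basic} give the sum rule
\[
 \|A'(u'^2)\|^2=\frac43\int u'^3A'^2u'\,\d\mu'
 =\frac43N^2\|u'^2\|^2+\frac83N\int u'^3Z_N'u'\,\d\mu'
 =N^2\Big(\frac43\|u'^2\|^2+o(1)\Big).
\]
By (c), $\|f_j\|\le N^{o(1)}$, so $A'^2f_j=j^2N^2f_j+O(N^{3/2+o(1)})$ in $L^2$. Using (b), we obtain
\[
 \|f_1\|^2+4\|f_2\|^2=\tfrac43\big(\|f_0\|^2+\|f_1\|^2+\|f_2\|^2\big)+o(1).
\]
Equivalently, $\|f_0\|^2+\frac14\|f_1\|^2=2\|f_2\|^2+o(1)$.

(e) Insert the same expansions in the identity $|\nabla u'|^2=-\frac12A'^2(u'^2)+N^2u'^2+2Nu'Z'_Nu'$.
\end{proof}

By Lemma \ref{lem:single}, $\limsup\|u'\|_4\le 2\|a\|_4$ and $\ell'_N\to h'$ in $L^4$. Also, the tensors
\[
 S'_N=N^{-2}\,\nabla u'_N\otimes\nabla u'_N
\]
are bounded in $L^2$. For each $\tau\in\F$, we pass once and for all to a subsequence along which $S'_N$ converges weakly. The limit $S'_\tau$ is positive semidefinite. The corresponding limit on $M$ is $S_\tau=a^2\nabla\psi\otimes\nabla\psi$. Since $f_1$ and $f_2$ tend weakly to $0$, parts (b) and (e) give
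\begin{equation}\label{eq:weak}
 f_0\rightharpoonup\tr S'_\tau,\qquad u'^2\rightharpoonup\tr S'_\tau,\qquad\int\tr S'_\tau\,\d\mu'=\int\tr S_\tau\,\d\mu .
\end{equation}

\subsection{Interaction of Two Waves}

We now use a second probe $\tilde\tau=(b,\tilde\psi)\in\F$. We denote its frequency parameter by $R$ and its waves by $v_R$ and $v'_R$. The limit $R\to\infty$ is always taken before $N\to\infty$.

\begin{lemma}\label{lem:compare}
For every bounded Borel function $\beta$,
\begin{equation}\label{eq:hv}
 \|\beta(Z_R)(hv_R)\|-\|\beta(Z'_R)(h'v'_R)\|\longrightarrow0\qquad(R\to\infty).
\end{equation}
Now allow $\tilde\tau$ and $\beta$ to depend on $N$, with $\|b\|_4$ bounded and $\sup|\beta|$ bounded by a power of $N$. Suppose that $\limsup_R\|\beta(Z_R)(\ell_Nv_R)\|=O(N^{-\infty})$, and that the same holds on $M'$. Then
\begin{equation}\label{eq:uv}
 \limsup_{R\to\infty}\Big|\,\|\beta(Z_R)(u_Nv_R)\|-\|\beta(Z'_R)(u'_Nv'_R)\|\,\Big|=O(N^{-\infty}).
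\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{eq:square} at scale $R$ and project on the window around $R$. After division by $2\epsilon_R$, the projection of $h'^2$ equals $\ell'_Rv'_R+O(\epsilon_R)=h'v'_R+o(1)$ in $L^2$. The same holds on $M$, so \eqref{eq:H} gives \eqref{eq:hv}.

For \eqref{eq:uv}, substitute the decompositions of $h$ and $h'$ at scale $N$ in \eqref{eq:hv}. The terms with $\ell_N$ and $\ell_N'$ are $O(N^{-\infty})$ by hypothesis. The terms with $r_N$ and $r'_N$ are $O(N^{-\infty})$ by Lemma \ref{lem:single}(a) and H\"older's inequality. Divide by $|\epsilon_N|\ge N^{-C}$.
\end{proof}

\begin{lemma}\label{lem:map}
There is a Borel map $\Phi:M'\to M$ with $\Phi_*\mu'=\mu$ such that the isometry $Tf=f\circ\Phi$ has the following properties.
\begin{enumerate}
\item[(a)] For every measurable unit vector field $e$ on $M$, there is a measurable unit vector field $e'$ on $M'$ such that $S'_\tau=T(a^2)\,e'\otimes e'$ whenever $\tau=(a,\psi)\in\F$ and $\nabla\psi=e$ on $\supp a$.
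\item[(b)] For each $\tau\in\F$, we have $f_0\to T(a^2)$ and $f_1\to0$ in $L^2$.
\item[(c)] $T(h^2)=h'^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: overlaps are preserved.} Fix $\tau,\tilde\tau\in\F$, possibly equal. Take $\beta(z)=z/N$ for $\sqrt N\le|z|\le N^5$, and $\beta(z)=0$ otherwise. The hypothesis of Lemma \ref{lem:compare} follows from \eqref{eq:comm} and \eqref{eq:basic}.

In \eqref{eq:uv} we may replace $\beta(z)$ by $z/N$, at a cost that tends to $0$ as $N\to\infty$. Indeed, the region $|z|<\sqrt N$ contributes at most $N^{-1/2}\|u'_N\|_4\|v'_R\|_4$. The region $|z|>N^5$ contributes at most $N^{-6}\|(Z_R')^2(u'_Nv'_R)\|\le N^{-2+o(1)}$, by \eqref{eq:comm} and Lemma \ref{lem:single}(c). Moreover, \eqref{eq:product} gives
\[
 \limsup_{R\to\infty}\big\|N^{-1}Z'_R(u'_Nv'_R)+(NR)^{-1}\nabla u'_N\cdot\nabla v'_R\big\|\le N^{-1+o(1)} .
\]
The squared norm of $(NR)^{-1}\nabla u'_N\cdot\nabla v'_R$ is $\langle S'_N,R^{-2}\nabla v'_R\otimes\nabla v'_R\rangle$. The same statements hold on $M$. Letting $R\to\infty$ and then $N\to\infty$, we obtain
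\begin{equation}\label{eq:gram}
 \langle S'_\tau,S'_{\tilde\tau}\rangle=\langle S_\tau,S_{\tilde\tau}\rangle .
\end{equation}

\emph{Step 2: rank one.} By \eqref{eq:gram}, positivity, \eqref{eq:weak} and Lemma \ref{lem:single}(d),
\[
 \|a^2\|=\|S'_\tau\|\le\|\tr S'_\tau\|\le\liminf\|f_0\|\le\limsup\|f_0\|\le\|a^2\| .
\]
So equality holds throughout. Hence $S'_\tau$ has rank at most one almost everywhere, $f_0\to\tr S'_\tau$ strongly, and $f_1\to0$.

\emph{Step 3: the map.} By \eqref{eq:gram}, the assignment $S_\tau\mapsto S'_\tau$ extends to a linear isometry $\mathcal T$ on the closed span of the $S_\tau$. By (F1), Step 2 and \eqref{eq:weak}, it maps $\K$ into the corresponding cone on $M'$ and preserves the integral of the trace.

For a unit field $e$, write $\mathcal T(e\otimes e)=e'\otimes e'$. Then $\int|e'|^2\,\d\mu'=\int|e'|^4\,\d\mu'=1$, so $|e'|=1$ almost everywhere. Let $E\subset M$ be a Borel set. The fields $\mathcal T(1_E\,e\otimes e)$ and $\mathcal T(1_{E^c}\,e\otimes e)$ are positive semidefinite and orthogonal, and their sum is $e'\otimes e'$. It follows that
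\[
 \mathcal T(1_E\,e\otimes e)=1_{E'}\,e'\otimes e'
\]
for a set $E'$ with $\mu'(E')=\mu(E)$.

The set $E'$ does not depend on $e$. To see this, let $\tilde e$ be another unit field, and glue $e$ on $E$ to $\tilde e$ on $E^c$. The result is a unit field, so
\[
 \tr\mathcal T(1_E\,e\otimes e)=1-\tr\mathcal T(1_{E^c}\,\tilde e\otimes\tilde e)=\tr\mathcal T(1_E\,\tilde e\otimes\tilde e).
\]
The map $E\mapsto E'$ preserves complements, disjoint unions and measure. It is thus a measure-preserving homomorphism of measure algebras. Such a homomorphism is induced by a Borel map $\Phi:M'\to M$ \cite[Chapter 15]{royden}. Linearity and continuity give (a), and Step 2 then gives (b).

\emph{Step 4: the observable.} Taking $\beta=1$ in \eqref{eq:hv} gives $\langle h^2,b^2\rangle=\langle h'^2,T(b^2)\rangle$ for every probe in $\F$. By (F1), these functions $b^2$ span a dense subspace of $L^2(\mu)$. Hence $T^*(h'^2)=h^2$. Since $\|h'^2\|=\|h^2\|$, expanding $\|h'^2-T(h^2)\|^2$ gives (c).
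\end{proof}

So far $\Phi$ matches only the envelopes of the waves. The next lemma shows that it also matches their oscillations.

\begin{lemma}\label{lem:phase}
For each $(a,\psi)\in\F$, we have $u_N'^2-T(2a^2\cos^2N\psi)\to0$ in $L^2$.
\end{lemma}

\begin{proof}
Let $b_N=\sqrt2\,a\cos N\psi$. Use the second probe $(b_N,\psi)$, which lies in $\F$ by (F3). Up to an error $O(R^{-\infty})$,
\[
 v_R=a\cos((R+N)\psi)+a\cos((R-N)\psi).
\]
Put $\zeta(z)=\big||z|-N\big|$. By \eqref{eq:H} and \eqref{eq:wkblimit},
\[
 \limsup_R\|\zeta(Z'_R)^mv'_R\|=\limsup_R\|\zeta(Z_R)^mv_R\|\le C_m ,
\]
uniformly in $N$. Split $v'_R$ in two according to the sign of $Z'_R$, and apply \eqref{eq:comm} to the two parts with $f=\ell'_N$ and $n=\pm N$. Do the same on $M$. This verifies the hypothesis of Lemma \ref{lem:compare} for $\beta=1_{\{\zeta\ge N/2\}}$.

On $M$, up to errors $O(N^{-\infty})$ and $O(R^{-\infty})$,
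\[
 u_Nv_R=\sqrt2\,b_N^2\cos R\psi
 =\sqrt2\,a^2\Big(\cos R\psi+\tfrac12\cos((R+2N)\psi)+\tfrac12\cos((R-2N)\psi)\Big).
\]
The support of $1-\beta$ is at distance at least $N/2$ from $0$ and from $\pm2N$. So \eqref{eq:wkblimit} gives $\limsup_R\|(1-\beta)(Z_R)(u_Nv_R)\|=O(1/N)$. Now \eqref{eq:weak} and \eqref{eq:uv} yield
\[
 \langle u_N'^2,T(b_N^2)\rangle=\lim_R\|u'_Nv'_R\|^2\ge\limsup_R\|\beta(Z'_R)(u'_Nv'_R)\|^2=\|b_N^2\|^2-o(1).
\]
Both $\|b_N^2\|^2$ and $\|u_N'^2\|^2$ tend to $\frac32\|a^2\|^2$, the latter by Lemmas \ref{lem:single}(b) and \ref{lem:map}(b). Expanding $\|u_N'^2-T(b_N^2)\|^2$ finishes the proof.
\end{proof}

\subsection{Transport Along Rays}

Fix $U\in\U$ with coordinates $x=(s,y)$, and write $\d\mu=J\,\d s\,\d y$ on $U$. For $\alpha=J^{1/2}a$ we have $\D a=J^{-1/2}\partial_s\alpha$. Hence
\begin{equation}\label{eq:flat}
 \|\D^ma\|^2=\int(\partial_s^m\alpha)^2\,\d s\,\d y .
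\end{equation}
Extend $\nabla s$ to a measurable unit field $e$ on $M$, and take $e'$ from Lemma \ref{lem:map}.

Let $\pi:\Sigma\to M'$ be the unit sphere bundle, $G_t$ the geodesic flow, and $\Xi$ its generator. Let $\nu$ be the measure on $\Sigma$ with projection $\mu'$ and fiber measures $\frac12(\delta_{e'}+\delta_{-e'})$. We regard functions on $M'$ as functions on $\Sigma$ through $\pi$, and functions on $M$ as functions on $\Sigma$ through $\Phi\circ\pi$. Put
\[
 \m=1_UJ^{-1}\nu .
\]
The image of $\m$ under $\Phi\circ\pi$ is $\d s\,\d y$ on $U$. For a measure $\omega$ on $\Sigma$, we write $\Xi\omega$ for the distribution $B\mapsto-\int\Xi B\,\d\omega$.

\begin{lemma}\label{lem:defect}
For all $p\in C_c^\infty(U)$ and $m\ge0$, the distribution $\Xi^m(p\,\m)$ is a finite measure. For all real $\alpha\in C_c^\infty(U)$ and $B\in C^\infty(\Sigma)$,
\begin{equation}\label{eq:fisher}
 \Big|\int(\Xi B)\,\alpha^2\,\d\m\Big|\le2\,\|\partial_s\alpha\|_{L^2(\m)}\,\|B\alpha\|_{L^2(\m)} .
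\end{equation}
\end{lemma}

\begin{proof}
First let $(a,s)\in\F$ with $a\in C_c^\infty(U)$, and let $\alpha=J^{1/2}a$. We use the semiclassical calculus with parameter $1/N$ \cite[Chapters 5 and 14]{zworski}. Along a subsequence, there is a positive measure $\omega$ on $T^*M'$ such that
\[
 \langle\Op(B)u'_N,u'_N\rangle\to\int B\,\d\omega\qquad\text{for all }B\in C_c^\infty(T^*M').
\]
The frequencies of $u'_N$ lie in $I_1$. So $\omega$ is carried by $\Sigma$, and the convergence extends to symbols that are polynomial in the fiber variable $\xi$. Since $u'_N$ is real, $\omega$ is even in $\xi$. By \eqref{eq:weak} and Lemma \ref{lem:map}(a), its projection is $T(a^2)\mu'$, and its fiber measures have second moment $e'\otimes e'$. These facts force $\omega=a^2\nu=\alpha^2\m$.

Extend a real $B\in C^\infty(\Sigma)$ to a compactly supported symbol with the same supremum norm. We have $Z'_N=\frac N2(N^{-2}A'^2-1)$, and $N^{-2}A'^2$ has principal symbol $|\xi|^2$. So the $m$-fold commutator of $iZ'_N$ with $\Op(B)$ has principal symbol $\Xi^mB$ on $\Sigma$. Expanding the commutator and using \eqref{eq:basic}, we get
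\[
 \Big|\int\Xi^mB\,\d\omega\Big|\le C\sup|B|\sum_{j=0}^m\binom mj\|\D^ja\|\,\|\D^{m-j}a\| .
\]
For $m=1$ we also have the bound $\|Z'_Nu'_N\|\big(\|\Op(B)u'_N\|+\|\Op(B)^*u'_N\|\big)$, which tends to $2\|\D a\|\,\|B\|_{L^2(\omega)}$. With \eqref{eq:flat}, this is \eqref{eq:fisher}.

Both estimates extend to all $\alpha\in C_c^\infty(U)$ by (F2). Finally, every real $p\in C_c^\infty(U)$ is a difference of two squares: $4p=(\chi+p)^2-(\chi-p)^2$, where the cutoff $\chi$ equals $1$ on $\supp p$.
\end{proof}

\begin{lemma}\label{lem:gradient}
For every $\varphi\in C^\infty(M')$, the function $T^*\varphi$ is Lipschitz, and $|\nabla T^*\varphi|\le T^*|\nabla\varphi|$ almost everywhere.
\end{lemma}

\begin{proof}
\emph{Step 1: regularity along geodesics.} Choose $\chi_n\in C_c^\infty(U)$ with $0\le\chi_n\le1$, $\chi_n\uparrow1_U$, and $\chi_{n+1}=1$ on $\supp\chi_n$. Consider the countable family of functions $p=\chi_n$ and $p=\chi_nx_i$. Any further given $p\in C_c^\infty(U)$ may be added to this family.

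Work in a flow box $\Lambda\times(-t_0,t_0)\subset\Sigma$, in which $\Xi=\partial_t$. Disintegrate all the measures $\Xi^j(p\,\m)$, $j\le3$, over one finite measure $\sigma$ on $\Lambda$ that dominates the projections of their total variations. Testing with product functions shows that, on $\sigma$-almost every orbit, each fiber measure is the $t$-derivative of the preceding one. The fiber measure of $p\,\m$ therefore has a $C^1$ density $w_p(t)$ with bounded derivative. By monotone convergence, $\m=w\,\d t\,\d\sigma$ for some $w\ge0$, and $w_p=p(\Phi)w$ almost everywhere.

On such an orbit, let $O=\bigcup_n\{w_{\chi_n}>0\}$. This set is open, and $w=0$ almost everywhere off $O$. Almost everywhere on $\{w_{\chi_n}>0\}$ we have $\chi_{n+1}(\Phi)=1$, and so
\[
 w=w_{\chi_{n+1}}\ge w_{\chi_n},\qquad x_i(\Phi)=w_{\chi_{n+1}x_i}/w_{\chi_{n+1}} .
\]
Thus, on $O$, the density $w$ has a positive $C^1$ version and $\Phi$ has a $C^1$ version $x(t)=(s(t),y(t))$. Off $O$, both $w_p$ and $\dot w_p$ vanish. This is because $|w_p|\le Cw_{\chi_n}$ for some $n$, and $w_{\chi_n}$ is a nonnegative $C^1$ function.

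Put $c=\dot s$ and $\kappa=\dot w/(2w)$. The product rule gives
\begin{equation}\label{eq:chain}
 \Xi(p\,\m)=\big(c\,\partial_sp+\dot y\cdot\partial_yp+2\kappa p\big)\,\m .
\end{equation}
The cases $p=\chi_n$ and $p=\chi_nx_i$ determine $c$, $\dot y$ and $\kappa$ almost everywhere with respect to $\m$. So these functions do not depend on the flow box, and \eqref{eq:chain} holds on all of $\Sigma$.

\emph{Step 2: upper bound on the speed.} Write $D\alpha=c\,\partial_s\alpha+\dot y\cdot\partial_y\alpha+\kappa\alpha$, so that $\Xi(\alpha^2\m)=2\alpha(D\alpha)\m$. On $\{\alpha=0\}$ we have $\nabla\alpha=0$ almost everywhere, hence $D\alpha=0$. By duality, \eqref{eq:fisher} gives
\begin{equation}\label{eq:star}
 \int(D\alpha)^2\,\d\m\le\int(\partial_s\alpha)^2\,\d\m .
\end{equation}
Apply this to $\alpha\cos Kx_i$ and to $\alpha\sin Kx_i$, and add the results. Dividing by $K^2$ and letting $K\to\infty$ gives
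\begin{equation}\label{eq:upper}
 \dot y=0,\qquad\int c^2\alpha^2\,\d\m\le\int\alpha^2\,\d\m .
\end{equation}
By \eqref{eq:star}, it follows that $\kappa\alpha\in L^2(\m)$.

\emph{Step 3: the speed is one.} Take $(a,s)\in\F$ with $a\in C_c^\infty(U)$, and put $\omega=a^2\nu$. Since $\Xi\omega$ is a finite measure, every bounded Borel function $B$ satisfies
\begin{equation}\label{eq:tv}
 \Big|\int(B\circ G_t-B)\,\d\omega\Big|\le C|t|\sup|B| .
\end{equation}
Fix a small $\vartheta>0$. Put $\eta=\vartheta/N$, $q_N=u_N'^2$ and $Q_N=a^2(1+\cos2Ns)$. By Lemma \ref{lem:phase}, $q_N-Q_N\to0$ in $L^1(\omega)$. By \eqref{eq:tv} and Lemma \ref{lem:single}(c), the same is true after composition with $G_\eta$. Therefore
\begin{equation}\label{eq:twoways}
 \int|q_N\circ G_\eta-q_N|\,\d\omega=\int|Q_N\circ G_\eta-Q_N|\,\d\omega+o(1).
\end{equation}
We evaluate both sides. The coordinate $s$ has an absolutely continuous distribution under $\omega$. By the Riemann--Lebesgue lemma, $\int fe^{ijNs}\,\d\omega\to0$ for $f\in L^1(\omega)$ and integers $j\ne0$. Approximating $|\sin|$ uniformly by trigonometric polynomials gives
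\begin{equation}\label{eq:RL}
 \int f\,|\sin(2Ns+\theta)|\,\d\omega\to\frac2\pi\int f\,\d\omega
\end{equation}
for every real measurable function $\theta$.

Consider the right side of \eqref{eq:twoways}. For $\omega$-almost every point and all large $N$, the value of $\Phi$ at the shifted point is $x(t+\eta)$, since only countably many shifts occur. As $x(t)$ is $C^1$,
\[
 Q_N\circ G_\eta-Q_N=-2a^2\sin(c\vartheta)\sin(2Ns+c\vartheta)+o(1),
\]
almost everywhere and boundedly. By \eqref{eq:RL}, the right side tends to $\frac4\pi\int a^2|\sin c\vartheta|\,\d\omega$.

Consider the left side. Elliptic regularity gives $\|\Xi^2q_N\|_{L^1(\omega)}\le CN^2$, and Lemma \ref{lem:single}(c) gives $\sup|\Xi^2q_N|\le N^{2+o(1)}$. By Taylor's formula and \eqref{eq:tv}, the left side equals
\[
 \vartheta\int N^{-1}|\Xi q_N|\,\d\omega+O(\vartheta^2).
\]
Almost everywhere with respect to $\nu$, we have $|\Xi q_N|=2|u'_N|\,|e'\cdot\nabla u'_N|$. Since $S'_N\rightharpoonup T(a^2)e'\otimes e'$, the component of $N^{-1}\nabla u'_N$ orthogonal to $e'$ tends to $0$ in $L^2$. Lemmas \ref{lem:single}(e), \ref{lem:map}(b) and \ref{lem:phase} then give, in $L^1(\nu)$,
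\[
 u_N'^2=2a^2\cos^2Ns+o(1),\qquad N^{-2}(e'\cdot\nabla u'_N)^2=2a^2\sin^2Ns+o(1).
\]
The square roots of these relations hold in $L^2(\nu)$. Multiplying them gives $N^{-1}|\Xi q_N|=2a^2|\sin2Ns|+o(1)$ in $L^1(\nu)$.

Passing to the limit in \eqref{eq:twoways}, we find
\[
 \int a^2|\sin c\vartheta|\,\d\omega=\vartheta\int a^2\,\d\omega+O(\vartheta^2).
\]
Letting $\vartheta\to0$ shows that $\int a^2|c|\,\d\omega\ge\int a^2\,\d\omega$. By \eqref{eq:upper}, $\int a^2c^2\,\d\omega\le\int a^2\,\d\omega$. Hence $\int a^2(|c|-1)^2\,\d\omega\le0$. By (F2), $|c|=1$ almost everywhere with respect to $\m$.

\emph{Step 4: conservation of flux.} On almost every orbit, $c$ is continuous on $O$. It is therefore equal to a constant $\pm1$ on each component of $O$. Since $w_p$ and $\dot w_p$ vanish off $O$, the function $cw_p$, extended by zero, is Lipschitz with derivative $c\dot w_p$. So \eqref{eq:chain} gives
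\begin{equation}\label{eq:flux}
 \Xi(cp\,\m)=(\partial_sp+2c\kappa p)\,\m .
\end{equation}
Test this against the constant function $1$. Since $\int\partial_sp\,\d s\,\d y=0$, we get $\int c\kappa p\,\d\m=0$ for all $p\in C_c^\infty(U)$. In particular $\int c\kappa\,\partial_s(\alpha^2)\,\d\m=0$, and so
\[
 \int(D\alpha)^2\,\d\m=\int(\partial_s\alpha)^2\,\d\m+\int\kappa^2\alpha^2\,\d\m .
\]
By \eqref{eq:star}, $\kappa=0$. Now test \eqref{eq:flux} against $\varphi$:
\[
 \Big|\int(T^*\varphi)\,\partial_sp\,\d s\,\d y\Big|=\Big|\int cp\,\Xi\varphi\,\d\m\Big|\le\int|p|\,T^*|\nabla\varphi|\,\d s\,\d y .
\]
Thus the distributional derivative satisfies $|\partial_sT^*\varphi|\le T^*|\nabla\varphi|$ on every $U\in\U$. Near each point, the charts in $\U$ supply $d$ independent directions, so $T^*\varphi$ is Lipschitz. The family $\U$ is countable and its directions are dense at every point. This gives the bound on the full gradient.
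\end{proof}

\subsection{Proof of Theorem \ref{thm:rich}}

Write $\mathcal E(f)=\|\nabla f\|^2$. By Lemma \ref{lem:gradient} and density, $T^*$ maps $H^1(M')$ into $H^1(M)$, and
\begin{equation}\label{eq:energy}
 \mathcal E(T^*\varphi)\le\mathcal E'(\varphi).
\end{equation}

\paragraph{Transport of eigenfunctions.}
Put $F=h^2$ and $F'=h'^2=TF$. For $z>0$, let $\varphi=(z-L')^{-1}F'$ and $f=T^*\varphi$. By \eqref{eq:energy} and the variational formula for the resolvent,
\begin{align*}
 \langle F',(z-L')^{-1}F'\rangle&=2\langle F',\varphi\rangle-z\|\varphi\|^2-\mathcal E'(\varphi)\\
 &\le2\langle F,f\rangle-z\|f\|^2-\mathcal E(f)\le\langle F,(z-L)^{-1}F\rangle .
\end{align*}
The two ends are equal by \eqref{eq:H}. The first inequality then forces $\|T^*\varphi\|=\|\varphi\|$, that is, $\varphi=Tf$. The second forces $f=(z-L)^{-1}F$. Hence $T(z-L)^{-1}F=(z-L')^{-1}F'$ for all $z>0$. Both sides are meromorphic in $z$, and comparing residues gives
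\begin{equation}\label{eq:eig}
 T\,\Pi_\lambda F=\Pi'_\lambda F'\qquad\text{for every }\lambda .
\end{equation}

\paragraph{Smoothness of $\Phi$.}
We claim that the functions $\Pi_\lambda F$ separate points and tangent vectors of $M$. Use the second profile in Definition \ref{def:rich}, whose square is
\[
 (\cos\theta+\sin5\theta)^2=1+\tfrac12\cos2\theta+\sin4\theta+\sin6\theta-\tfrac12\cos10\theta .
\]
By \eqref{eq:bern} and \eqref{eq:wkb}, the terms $h_N^2$ and $h_NaP(N\psi)$ are negligible outside $I_0\cup I_1\cup I_5$. So, up to errors $O(N^{-\infty})$ in $C^1$,
\[
 2\epsilon_N^{-2}\,\Pi_{I_2}F=a^2\cos2N\psi,\qquad\epsilon_N^{-2}\,\Pi_{I_6}F=a^2\sin6N\psi .
\]
The functions $\cos2\theta$ and $\sin6\theta$ have no common zero and no common critical point. Let $c_0>0$ be the minimum of $\max(|\cos2\theta|,|\sin6\theta|)$.

Given $x\ne\tilde x$, use (F2) to choose a probe with $a(\tilde x)^2<c_0a(x)^2$. For large $N$, one of the two projections separates $x$ from $\tilde x$. Given a nonzero tangent vector $V$ at $x$, choose a probe with $a(x)\ne0$ and $\d\psi(V)\neq0$. For large $N$, one of the two projections has a nonzero derivative along $V$. This proves the claim.

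By compactness, finitely many of the $\Pi_\lambda F$ define an immersion, which is injective on nearby pairs of points. Finitely many more separate the remaining pairs. We obtain a smooth embedding $\Theta:M\to\R^n$. By \eqref{eq:eig}, $\Theta\circ\Phi$ agrees almost everywhere with a smooth map $\Theta':M'\to\R^n$. By continuity, $\Theta'$ takes all its values in $\Theta(M)$. We replace $\Phi$ by its smooth version $\Theta^{-1}\circ\Theta'$. Its image is closed and has full measure, so it is surjective.

\paragraph{Intertwining.}
Let $f$ be a finite linear combination of the $\Pi_\lambda F$. By \eqref{eq:eig}, $\mathcal E'(Tf)=\mathcal E(f)$. Lemma \ref{lem:gradient} gives $|\nabla f|\le T^*|\nabla Tf|$, so
\[
 \|\nabla f\|\le\big\|T^*|\nabla Tf|\big\|\le\|\nabla Tf\|=\|\nabla f\| .
\]
Equality throughout implies $|\nabla(f\circ\Phi)|=|\nabla f|\circ\Phi$. Every covector on $M$ is the differential of such an $f$. Hence $\Phi$ is a Riemannian submersion, and $\mathcal E'(Tf)=\mathcal E(f)$ for all smooth $f$.

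The quadratic form $\mathcal E'(\varphi)-\mathcal E(T^*\varphi)$ is nonnegative by \eqref{eq:energy}, and it vanishes at $\varphi=Tf$. By the Cauchy--Schwarz inequality for this form,
\[
 \langle\nabla Tf,\nabla\varphi\rangle=\langle\nabla f,\nabla T^*\varphi\rangle\qquad\text{for all }\varphi\in H^1(M').
\]
This says that $L'Tf=TLf$, which completes \eqref{eq:factor}. Applying it to eigenfunctions gives $e^{tL'}T=Te^{tL}$. Since $T$ also preserves products and integrals, $\Phi(X'_t)$ and $X_t$ have the same finite-dimensional distributions. The identity $h'^2=(h\circ\Phi)^2$ is Lemma \ref{lem:map}(c).

\paragraph{The sign.}
Suppose that $h\in C^2$ and that $0$ is a regular value of $h$. By \eqref{eq:H} and monotone convergence, $\|L'h'\|=\|Lh\|<\infty$. So $h'\in H^2(M')$. The function $\bar h=h\circ\Phi$ is $C^2$, and $0$ is a regular value of it because $\Phi$ is a submersion.

Write $h'=\varsigma\bar h$ with $\varsigma\in\{-1,1\}$ almost everywhere. On $\{\bar h\ne0\}$, the function $\varsigma=h'/\bar h$ is locally in $H^1$ and takes two values, so it is locally constant. The zero set of $\bar h$ is null, so $\nabla h'=\varsigma\nabla\bar h$ almost everywhere. Near that zero set,
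\[
 \varsigma=\frac{\nabla h'\cdot\nabla\bar h}{|\nabla\bar h|^2},
\]
which is again locally in $H^1$. Thus $\varsigma$ is locally constant on all of $M'$. Since $M'$ is connected, $\varsigma$ is constant. \qed

\end{document}
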